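# Limits of the tree-based model for redundant multicast routing with many sources

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang and Chaovalitwongse proved that the tree-based linear programming (LP) relaxation of redundant multicast routing is stronger than the edge-based one. This paper studies how far apart the two models can be in a directed network with $r$ sources and $k$ destinations. Suppose that each link is a risk group by itself and that the edge-based model has an integer solution. For every $r\ge3$ we construct such a network in which the tree-based relaxation carries fewer than four trees in total, whereas two trees always exist. Making that relaxation feasible requires loosening its diversity constraints by a worst-case factor of exactly $(k+1)/2$ when $r\ge k(k+1)/2$, and of $\min\{r,k\}^{1-o(1)}$ in general. Even when all sources feed one hub, the relaxation may carry only $O(\log r)$ trees.

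**Keywords** Multicast · Shared risk link groups · Linear relaxation · Independent trees · Induced matchings

## 1 Introduction

We consider redundant multicast routing on a directed network $G=(V,E)$ with link costs $c_e\ge0$. We are given a set $S$ of $r\ge2$ sources, a disjoint set $D$ of $k$ destinations, and a family $B$ of shared risk link groups (SRLGs). The links $E_b$ of a group $b\in B$ may fail together. Every source must reach every destination, and the paths arriving at a destination must be *diverse*: no two of them meet the same SRLG. An instance has *single-link risks* if its SRLGs are exactly the individual links.

Liang and Chaovalitwongse [10] gave edge-based, path-based and tree-based models for two sources. They proved that the tree-based relaxation is the strongest, and separated it from the edge-based one by an example with values $12$ and $11.5$. Their models apply unchanged to $r$ sources, where they protect against $r-1$ failures. The edge-based and path-based models let the paths of one source separate and merge again, but the tree-based model does not. We ask how much redundancy is lost through this restriction.

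For two sources and single-link risks, none is lost. This follows from the theory of independent spanning trees [7, 14], which also underlies the approximation algorithm of Grandoni and Laekhanukit [8]. For $r\ge3$, connectivity $r$ does not guarantee $r$ independent trees; see Huck [9], Bérczi and Kovács [6], and the discussion in [8]. To our knowledge, these examples leave open whether a constant fraction of the $r$ trees always exists, integrally or fractionally. Gaps for fractional Steiner tree packing, such as the one implied by [15], do not answer this question. A packing charges a link for every tree containing it, while a diversity constraint charges only the trees that use it toward one destination.

We prove that the loss can be almost total. The following results concern instances with single-link risks whose edge-based model has an integer solution.

- For every $r\ge3$, the tree-based relaxation may carry total weight less than $4$. It always carries weight $2$ (Theorems 1 and 2).
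- The worst-case factor by which its diversity constraints must be loosened is exactly $(k+1)/2$ for $r\ge k(k+1)/2$, and is $\min\{r,k\}^{1-o(1)}$ in general (Theorems 1 and 2).
- The tree-based LP bound can be twice the edge-based *integer* optimum with two sources, and no more. With three or more sources the ratio is unbounded (Theorem 3).
- If all sources feed one hub, the relaxation may carry only $\log_2r+O(\log\log r)$ trees (Theorem 4). It may also carry all $r$ trees when no three diverse trees exist (Theorem 5).

All our examples are acyclic. They use transit nodes of low connectivity, so they make no claim about spanning trees of highly connected digraphs. As in [10], $LM$ denotes the linear relaxation of a model $M$, and $\nu(\cdot)$ denotes an optimal value.

Section 2 states the models, and Sect. 3 proves what the tree-based model always achieves. Sections 4 and 5 give the constructions for separate and co-located sources. Section 6 summarizes the bounds and the remaining gaps.

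## 2 Edge-based and tree-based models

The edge-based model uses the following binary variables.

- $y^s_e$ indicates that source $s$ pays for link $e$.
- $x^{sd}_e$ indicates that the path from $s$ to $d$ uses $e$.
- $z^{sd}_b$ indicates that this path meets SRLG $b$.

The model is

$$(M_E)\quad \min\sum_{s\in S}\sum_{e\in E}c_ey^s_e \tag{1}$$

$$\text{s.t.}\quad x^{sd}\text{ is a unit flow from }s\text{ to }d,\quad x^{sd}\le y^s\qquad\forall s\in S,\ d\in D, \tag{2}$$

$$x^{sd}_e\le z^{sd}_b\qquad\forall b\in B,\ e\in E_b,\ s\in S,\ d\in D, \tag{3}$$

$$\sum_{s\in S}z^{sd}_b\le1\qquad\forall b\in B,\ d\in D. \tag{4}$$

We call an instance *routable* if $M_E$ is feasible. Equivalently, each destination $d$ has diverse paths $\pi_{sd}$, one from each $s\in S$. The path-based models of [10] are feasible under the same condition. For single-link risks, this condition is called strong reachability in network coding [12].

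The tree-based model uses the following notation.

- $T_s$ is the set of *multicast trees* of $s$, that is, out-trees rooted at $s$ that contain $D$. We put $T=\bigcup_sT_s$.
- $c_t$ is the cost of tree $t$, and $w_t$ is its decision variable.
- $\gamma^t_{bd}$ is $1$ if the path to $d$ in $t$ meets SRLG $b$, and $0$ otherwise.

The model is

$$(M_T)\quad\min\sum_{t\in T}c_tw_t \tag{5}$$

$$\text{s.t.}\quad\sum_{t\in T_s}w_t=1\qquad\forall s\in S, \tag{6}$$

$$\sum_{t\in T}\gamma^t_{bd}w_t\le1\qquad\forall b\in B,\ d\in D, \tag{7}$$

where $w$ is binary in $M_T$ and nonnegative in $LM_T$. We call the left side of Eq. 7 the *load* of $b$ for $d$. We measure the loss of the tree-based model in two ways.

- The *overload* $\lambda(LM_T)$ is the least right side in Eq. 7 that makes $LM_T$ feasible. The overload $\lambda(M_T)$ is defined in the same way.
- The *tree capacity* $\tau$ is the maximum of $\sum_tw_t$ over all $w\ge0$ that satisfy Eq. 7. Here the weight may be divided among the sources in any way.

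Dividing a solution by its overload gives

$$\tau\ge r/\lambda(LM_T). \tag{8}$$

## 3 Guarantees for the tree-based model

We use the following theorem of Georgiadis and Tarjan [7]. If every node of a digraph is reachable from a root $o$, then there are two spanning out-trees rooted at $o$ whose paths to any node $v$ share only nodes that lie on every $o$–$v$ path. Applying it after subdividing every link gives the form we need.

**Lemma 1** *If every node is reachable from $o$, there are two spanning out-trees rooted at $o$ whose paths to any node $v$ share only links that lie on every $o$–$v$ path.*

The next lemma is the two-root form of this fact. We include the reduction because each tree in $M_T$ must start at a single source.

**Lemma 2** *If every destination has link-disjoint paths from $s_1$ and $s_2$, then there are multicast trees $t_1\in T_{s_1}$ and $t_2\in T_{s_2}$ whose paths to each destination are link-disjoint.*

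*Proof* Let $R_i$ be the set of nodes reachable from $s_i$, and let $R=R_1\cap R_2$. Delete the nodes outside $R_1\cup R_2$, and add a root $o$ with links $f_i=(o,s_i)$. Let $A$ and $A'$ be the trees of Lemma 1.

For $v\in R$, neither $f_1$ nor $f_2$ lies on every $o$–$v$ path. Hence exactly one of the two tree paths to $v$ starts with $f_i$. Call it $Q_i(v)$. For $v\in R_i\setminus R$, let $Q_i(v)$ be the path to $v$ in $A$. This path starts with $f_i$ and avoids $R$, since no link leaves $R$.

Form $t_i$ by giving each $v\in R_i\setminus\{s_i\}$ the last link of $Q_i(v)$. If $u\in R$ lies on $Q_i(v)$, then the part of $Q_i(v)$ ending at $u$ is $Q_i(u)$. Following parents from $v$ therefore retraces $Q_i(v)$ while the current node is in $R$, and follows $A$ afterwards. It ends at $s_i$, so $t_i$ is a multicast tree.

Suppose that a link lies on the paths to $d$ in both $t_1$ and $t_2$. Its head is in $R$, so it lies on both $Q_1(d)$ and $Q_2(d)$. By Lemma 1 it lies on every $o$–$d$ path, contrary to the hypothesis. □

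**Theorem 1** *Every routable instance with single-link risks satisfies*

$$\lambda(LM_T)\le\tfrac12\min\{r,k+1\},\qquad\lambda(M_T)\le\lceil r/2\rceil,\qquad\tau\ge2 .$$

*Proof* Apply Lemma 2 to each of the $\binom r2$ pairs of sources, and give each resulting tree weight $1/(r-1)$. Then Eq. 6 holds, and every load is at most $\binom r2/(r-1)=r/2$. By Eq. 8, $\tau\ge2$. Using disjoint pairs of sources instead, with an arbitrary tree for a leftover source, gives $\lambda(M_T)\le\lceil r/2\rceil$.

For the bound in $k$, let $G_s$ be the union of the paths $\pi_{sd}$ over $d\in D$. For each destination, a link lies on the path of at most one source. Hence each link belongs to at most $k$ of the graphs $G_s$. Apply Lemma 1 in each $G_s$ with root $s$, and give both trees weight $1/2$.

Fix a link $e$ and a destination $d$. At most $k$ sources contribute to this load. If $s$ contributes more than $1/2$, then $e$ lies on every $s$–$d$ path of $G_s$, and in particular on $\pi_{sd}$. This happens for at most one source. The load is therefore at most $1+(k-1)/2$. □

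## 4 Separate sources

In this section we show that the bounds on $\lambda(LM_T)$ and $\tau$ in Theorem 1 can be improved by at most a factor of two in terms of $r$, and that the bound $(k+1)/2$ is exact.

### 4.1 Networks from induced matchings

A matching of an undirected graph is *induced* if no other edge joins two of its endpoints. Partitions into induced matchings have been used in hardness reductions for directed connectivity; see [11]. Here each matching becomes a source.

Let $H=(X,L)$ be a simple undirected graph. Suppose that $L$ is partitioned into nonempty induced matchings $L_1,\dots,L_p$, and that $X$ is partitioned into nonempty independent sets $X_1,\dots,X_{p'}$. We build a network $N(H)$ with single-link risks as follows.

- Each $x\in X$ gives a destination $d_x$, a link $e_x=(x^-,x^+)$, and a link $(x^+,d_x)$.
- Each edge $xy\in L$ gives a node $v_{xy}$, with links from $x^+$ and $y^+$ and links to $d_x$ and $d_y$.
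- Each $L_i$ gives a source $s_i$. For every $x\in X$, it has a link to $x^-$ if $L_i$ covers $x$, and a link to $d_x$ otherwise.
- Each $X_j$ gives a source $s'_j$. For every $x\in X$, it has a link to $x^-$ if $x\in X_j$, and a link to $d_x$ otherwise.

Thus $r=p+p'$ and $k=|X|$. The network is acyclic, and its paths have at most four links.

**Lemma 3** *The network $N(H)$ is routable. If $\mu$ is the least of the numbers $|L_i|$ and $|X_j|$, then*

$$\lambda(LM_T)\ge1+\frac{|L|}{|X|},\qquad\tau\le\frac{|X|}{\mu}.$$

*Proof* Fix $x\in X$. If $L_i$ contains an edge $xy$, route $s_i$ along

$$s_i\to y^-\to y^+\to v_{xy}\to d_x .$$

Route the source $s'_j$ with $x\in X_j$ along $s'_j\to x^-\to x^+\to d_x$. All other sources have direct links to $d_x$. Different matchings give different neighbors $y$, so these paths share only $d_x$. Hence the network is routable.

For a multicast tree $t$, call $x$ *charged* if the path to $d_x$ in $t$ uses $e_x$. Let $\phi(t)$ be the number of charged vertices. Any path to $d_x$ other than a direct link uses exactly one link $e_z$, where $z$ is $x$ or a neighbor of $x$.

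Suppose that $t$ is rooted at $s'_j$ and $x\in X_j$. There is no direct link to $d_x$, so the path uses some $e_z$ with $z\in X_j$. Since $X_j$ is independent, $z=x$. Thus $\phi(t)\ge|X_j|$.

Suppose that $t$ is rooted at $s_i$ and $xy\in L_i$. The path to $d_x$ uses some $e_z$ with $z$ covered by $L_i$. Since $L_i$ is induced, $z\in\{x,y\}$. If $x$ is not charged, then $t$ contains $(y^+,v_{xy})$. Likewise, if $y$ is not charged, then $t$ contains $(x^+,v_{xy})$. A tree cannot contain both links, so $x$ or $y$ is charged. Thus $\phi(t)\ge|L_i|$.

The sum over $x\in X$ of the load of $e_x$ for $d_x$ equals $\sum_t\phi(t)w_t$. Under Eq. 6 this is at least $|L|+|X|$, so one of these loads is at least $1+|L|/|X|$. Under Eq. 7 the sum is at most $|X|$, so $\mu\sum_tw_t\le|X|$. □

The paths in the first part of the proof are internally node-disjoint. The lemma therefore remains true if failures of transit nodes are added as risks.

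### 4.2 Worst-case overload

Let $\Lambda(r,k)$ be the supremum of $\lambda(LM_T)$ over routable instances with single-link risks, $r$ sources and $k$ destinations. It is nondecreasing in both arguments. Indeed, we may add a source linked directly to all destinations, or a destination linked directly from all sources.

**Theorem 2**

(a) *For every $r\ge3$ there is a routable instance with single-link risks, $r$ sources and at most $2^{r-1}$ destinations such that*

$$\tau\le4-\frac4r,\qquad\lambda(LM_T)>\frac{r+2}{4}.$$

(b) *If $k\ge2$ and $r\ge k(k+1)/2$, then $\Lambda(r,k)=(k+1)/2$.*

(c) *With $n=\min\{r,k\}\ge5$, we have $n\,e^{-O(\sqrt{\log n})}\le\Lambda(r,k)\le(n+1)/2$.*

*Proof* The upper bounds on $\Lambda$ are in Theorem 1. For each lower bound we choose a graph $H$ in Lemma 3.

(a) Put $p=r-2$, $a=\lfloor(p+1)/2\rfloor$ and $a'=p+1-a$. Let $X_1$ and $X_2$ be disjoint copies of the families of $a$-subsets and $a'$-subsets of $[p]=\{1,\dots,p\}$. Join $A\in X_1$ to $A'\in X_2$ if $|A\cap A'|=1$, and put this edge in $L_i$ if $A\cap A'=\{i\}$. Up to complementing one side, this is the set-inclusion graph of Zosin and Khuller [15], taken at the middle levels.

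For each $i\in A$, the vertex $A$ has exactly one edge in $L_i$. It leads to $([p]\setminus A)\cup\{i\}$. The same holds on the other side, so $L_i$ is a matching that covers exactly the sets containing $i$. Any edge between two such sets belongs to $L_i$, so $L_i$ is induced.

By symmetry and by counting degrees,

$$|L_i|=\frac{|L|}{p},\qquad|X_1|=\frac{|L|}{a},\qquad|X_2|=\frac{|L|}{a'},\qquad|X|=\frac{(p+1)|L|}{aa'}.$$

Since $a,a'\le p$, we have $\mu=|L|/p$. Also $aa'\ge p(p+2)/4$ and $|X|\le2^{p+1}$. Lemma 3 gives

$$\tau\le\frac{p(p+1)}{aa'}\le\frac{4(p+1)}{p+2}=4-\frac4r,\qquad\lambda(LM_T)\ge1+\frac{aa'}{p+1}>1+\frac p4=\frac{r+2}{4}.$$

(b) Take $H=K_k$. Let each edge be a matching and each vertex an independent set. There are $\binom k2+k=k(k+1)/2$ sources, and Lemma 3 gives overload at least $1+(k-1)/2$. Monotonicity covers larger $r$.

(c) We use the construction of Ruzsa and Szemerédi [13]. Let $m=\lfloor n/5\rfloor$. By Behrend's theorem [5], there is a set $Z\subseteq[m]$ of size $m\,e^{-O(\sqrt{\log m})}$ with no nontrivial three-term arithmetic progression. Let $X_1$ and $X_2$ be disjoint copies of $[2m]$ and $[3m]$, and put

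$$L_i=\{(i+z,\ i+2z):z\in Z\}\subseteq X_1\times X_2,\qquad i\in[m].$$

These are pairwise disjoint matchings. If $(i+z,\ i+2z')$ is an edge with $z,z'\in Z$, then its difference $2z'-z$ lies in $Z$. The numbers $z,\ z',\ 2z'-z$ form a progression, so $z=z'$. Hence every $L_i$ is induced.

The network has $m+2\le r$ sources and $5m\le k$ destinations. Its overload is at least $1+|Z|/5$, and monotonicity completes the proof. □

The smallest case of (a) and (b) takes $H$ to be a single edge. It has three sources and two destinations, with $\lambda(LM_T)=3/2$ and $\tau=2$.

Part (c) also determines the exponent in the size of the network. Its instance has $O(m^2)$ links, while every routable instance with single-link risks has $|E|\ge rk$. The worst-case overload is therefore $|E|^{1/2-o(1)}$.

Finally, the value in (b) is approached with far fewer sources. For infinitely many $k$, Alon, Moitra and Sudakov [2] partition a graph with $k$ vertices and $(1-o(1))\binom k2$ edges into $k^{1+o(1)}$ induced matchings. Lemma 3, with singleton independent sets, then gives overload $(1/2-o(1))k$ with $k^{1+o(1)}$ sources.

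### 4.3 Worst-case cost ratio

**Theorem 3** *Consider routable instances with single-link risks.*

(a) *If $r=2$, then $\nu(LM_T)\le\nu(M_T)\le2\nu(M_E)$. Some instance with two destinations has $\nu(M_E)=1$ and $\nu(LM_T)=2$.*

(b) *For every $r\ge3$, there is an instance in which $M_T$ is feasible and $\nu(M_E)=0<\nu(LM_T)$. This remains true if the right side of Eq. 7 is raised to $(r+2)/4$.*

*Proof* (a) Apply Lemma 2 to the links used by an optimal solution of $M_E$. Each of the two trees costs at most $\nu(M_E)$.

The example is a version of the butterfly network [1]. For $j=1,2$, take a link $e_j=(x_j^-,x_j^+)$, links from both sources to $x_j^-$, and links $(x_j^+,d_j)$, $(x_j^+,v^-)$ and $(v^+,d_j)$. These links are free. Add the link $g=(v^-,v^+)$ at cost $1$.

In $M_E$, source $s_1$ can reach $d_j$ through $e_{3-j}$ and $g$, while $s_2$ uses $e_j$ and $(x_j^+,d_j)$. Only $s_1$ pays for $g$. Every solution uses $g$, so $\nu(M_E)=1$.

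In $LM_T$, the trees whose path to $d_j$ avoids $e_j$ have total weight at least $1$. Each such tree contains $(x_{3-j}^+,v^-)$ and $g$. No tree does this for both values of $j$. Hence $\nu(LM_T)\ge2$.

(b) Give cost $0$ to all links in the instance of Theorem 2(a). For each pair $(s,d)$, add a new two-link path of cost $1$. The new paths make $M_T$ feasible. A fractional solution of cost $0$ would use only old links, so some load would exceed $(r+2)/4$. □

## 5 Co-located sources

The networks $N(H)$ exploit the fact that different sources reach different nodes. We now remove this feature. In a *hub instance*, the only link at each source leads to a common node $o$. This link forms an SRLG by itself and belongs to no other. All sources then choose from the same family of trees beyond $o$.

### 5.1 The linear relaxation

The next construction hides each diverse path inside a complete $q$-ary in-tree. Blocking the side branches along a path of a complete tree is a familiar device [4, 11]. The new point is that the $r$ paths of a destination share all their side branches.

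**Lemma 4** *Let $q\ge2$ and $h\ge1$ be integers with $q^h>r$. There is a routable hub instance with single-link risks such that*

$$\tau\le\frac{h(q-1)}{1-rq^{-h}}.$$

*Proof* Put $N=r+q^h-1$. For $0\le j\le h$, let $W_j$ be the set of sequences of $q^j$ distinct elements of $[N]$. For $j\ge1$, a member of $W_j$ consists of $q$ consecutive *blocks*, each a member of $W_{j-1}$.

Each sequence $u$ gives a link $e_u=(u^-,u^+)$. Add the links $(o,u^-)$ for $u\in W_0$, and add $(u^+,v^-)$ whenever $u$ is a block of $v$.

There is one destination for each pair $(\sigma,\rho)$, where $\sigma$ is an ordering of $[N]$ and $\rho\in[q]^h$. Cut $\sigma$ at fixed places into

- $r$ one-element sequences $u^1_0,\dots,u^r_0$, and
- for each $j=0,\dots,h-1$, a list of $q-1$ sequences of length $q^j$, called the *blockers* of level $j$.

The lengths add up to $N$. For $j=1,\dots,h$, form $u^i_j\in W_j$ by concatenating the blockers of level $j-1$ and inserting $u^i_{j-1}$ as block number $\rho_j$. The destination receives one link from $(u^i_h)^+$ for each $i\in[r]$.

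The sequence $u^i_j$ contains $u^i_0$ and no other $u^{i'}_0$. Hence the $r$ paths through $u^i_0,\dots,u^i_h$ are link-disjoint, and the instance is routable.

Fix a multicast tree $t$. For $v\in W_h$, let $\beta_t(v)\in[q]^h$ record the block through which the tree path to $v^+$ enters each of the levels $1,\dots,h$. Define it arbitrarily if $v^+\notin t$. Suppose that the tree path to $(\sigma,\rho)$ arrives from $(u^i_h)^+$ and uses no link $e_u$ of a blocker $u$. Traced backwards, it must pass through $u^i_{h-1},\dots,u^i_0$. Thus $\beta_t(u^i_h)=\rho$.

Now choose $\sigma$ and $\rho$ independently and uniformly. For fixed $\rho$, the sequence $u^i_h$ is read from fixed distinct positions of $\sigma$, so it is uniform on $W_h$. It is therefore independent of $\rho$, and

$$\Pr[\beta_t(u^i_h)=\rho]=q^{-h}.$$

By a union bound over $i$, the tree path uses a blocker link with probability at least $1-rq^{-h}$.

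Sum Eq. 7 over the $h(q-1)$ blocker links of a destination, and average over the destinations. This gives $(1-rq^{-h})\sum_tw_t\le h(q-1)$. □

In part (b) of the next theorem, the SRLGs are arbitrary and a link may belong to none. We say that a routable hub instance has *risk depth at most $h$* if its diverse paths can be chosen so that each meets at most $h$ SRLGs after the hub.

**Theorem 4**

(a) *For every $r\ge4$, there is a routable hub instance with single-link risks and $\tau\le\log_2r+O(\log\log r)$.*

(b) *Let $h\ge1$. Every routable hub instance of risk depth at most $h$ has $\tau\ge(r-1)^{1/h}$, and some such instance has $\tau\le2h(2r)^{1/h}$. For fixed $h$, the worst case is thus $\Theta(r^{1/h})$.*

*Proof* For (a), apply Lemma 4 with $q=2$ and $h=\lceil\log_2(r\log_2r)\rceil$.

For the guarantee in (b), give each SRLG $b$ an independent uniform value $U_b\in[0,1]$. The weight of a link is the largest value of an SRLG containing it, or $0$ if there is none. Grow a tree from $o$ by repeatedly adding a lightest link that leaves it. If a node can be reached using weights at most $\theta$, it is added before any link of weight greater than $\theta$. Its tree path then also has weights at most $\theta$.

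Fix a destination $d$ and an SRLG $b$ other than a source link. Choose $r-1$ of the diverse $o$–$d$ paths that avoid $b$. Let $\theta$ be the minimum, over these paths, of the largest weight on the path. If the tree path to $d$ meets $b$, then $U_b\le\theta$.

The variable $\theta$ is independent of $U_b$, and the chosen paths depend on disjoint sets of at most $h$ values. Therefore

$$\Pr[U_b\le\theta]=\mathbb E\,\theta\le\int_0^1(1-z^h)^{r-1}dz\le\int_0^\infty e^{-(r-1)z^h}dz=\frac{\Gamma(1+1/h)}{(r-1)^{1/h}}\le(r-1)^{-1/h}.$$

Let every source use this distribution of trees. All loads are at most $r(r-1)^{-1/h}$, including the unit loads of the source links. Equation 8 gives $\tau\ge(r-1)^{1/h}$.

For the example in (b), apply Lemma 4 with $q=\lceil(2r)^{1/h}\rceil$. Its proof uses only the constraints of the links $e_u$ with $u\in W_0\cup\dots\cup W_{h-1}$. Keep these links and the source links as the only SRLGs. The risk depth is then at most $h$, and $\tau\le2h(q-1)\le2h(2r)^{1/h}$. □

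### 5.2 The integer model

Feasibility of $LM_T$ does not improve the integer guarantee of Theorem 1. To show this we use a network with one node for each pair, as in the oblivious routing lower bound of Azar et al. [3].

**Theorem 5** *For every $r\ge3$, there is a routable hub instance with single-link risks in which $LM_T$ is feasible, $\lambda(M_T)=\lceil r/2\rceil$, and no three multicast trees are diverse at every destination.*

*Proof* Let $N=r2^{r+1}$. Take a link $(o,x)$ for each $x\in[N]$. For each unordered pair $xy$, take a node $v_{xy}$ with links from $x$ and $y$. For each $x$ and each set $Y\subseteq[N]\setminus\{x\}$ of size $r-1$, take a destination $d(x,Y)$ with links from $x$ and from all $v_{xy}$, $y\in Y$. This destination has the $r$ link-disjoint paths

$$o\to x\to d(x,Y),\qquad o\to y\to v_{xy}\to d(x,Y)\quad(y\in Y). \tag{9}$$

We first construct a random tree. Include all links $(o,x)$, and let each $v_{xy}$ choose its parent by an independent fair coin. For a destination $d(x,Y)$, let $Y'$ be the set of $y\in Y$ for which $v_{xy}$ chose $y$. Then $\Pr[Y'=\emptyset]=2^{1-r}\le1/r$.

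If $Y'=\emptyset$, the destination takes parent $x$. Otherwise it takes $x$ with a fixed probability, chosen so that the overall probability of taking $x$ is $1/r$. In the remaining case it takes $v_{xy}$ for a uniform $y\in Y'$. By symmetry, each path in Eq. 9 is used with probability $1/r$. Giving this distribution to every source satisfies Eqs. 6 and 7.

Now take any $m\le r$ multicast trees, and extend them so that each contains every $v_{xy}$. For each pair $xy$, one endpoint is the parent of $v_{xy}$ in at least $\lceil m/2\rceil$ trees. Assign the pair to such an endpoint, and label it by the set of those trees.

Some $x$ is assigned at least $(N-1)/2$ pairs. At least $(N-1)/2^{m+1}\ge r-1$ of these have the same label $J$. Let $Y$ consist of the other endpoints of $r-1$ such pairs. Every tree in $J$ reaches $d(x,Y)$ through $(o,x)$, and $|J|\ge\lceil m/2\rceil$.

Taking $m=3$ excludes three diverse trees. Taking $m=r$ and using Theorem 1 gives $\lambda(M_T)=\lceil r/2\rceil$. □

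## 6 Conclusion

Table 1 lists the number of trees that remain in the worst case. In every row, the edge-based and path-based models provide all $r$ diverse paths to each destination.

**Table 1** Worst-case number of diverse trees in routable directed instances

| Instances | Trees | Always attainable | Upper bound on some instance |
|---|---|---|---|
| Single-link risks, $r\ge3$ | fractional | $2$ | $4-4/r$ |
| Hub, single-link risks | fractional | $2$ | $\log_2r+O(\log\log r)$ |
| Hub, risk depth at most $h$ | fractional | $(r-1)^{1/h}$ | $2h(2r)^{1/h}$ |
| Hub, single-link risks, $LM_T$ feasible | integer | $2$ | $2$ |

Beyond two sources, the edge-based and tree-based models thus describe very different problems. If a node may forward copies of one stream that arrive over different links, the tree-based bound can exceed the true optimum by any factor. If trees are required, even an integer solution of the edge-based model can overstate the number of diverse trees by a factor of order $r$.

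Two gaps remain. First, we do not determine the constant between $2$ and $4$ in the first row. Lemma 3 cannot improve it asymptotically. The degrees of adjacent vertices of $H$ sum to at most $p+1$, so the Cauchy–Schwarz inequality gives $|L|/|X|\le(p+1)/4$. Second, we do not know whether the worst-case tree capacity in the second row tends to infinity with $r$.
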